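# The Worst Pair of Item Sizes for Deterministic Grid Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Grid Scheduling, known items are packed into bins of varying, bounded size that arrive online. Each bin must be filled until no remaining item fits, and the cost is the total size of the bins used. Boyar and Ellen obtained the tight bound 5/4 for item sizes $S$ and $2S-1$ and bins of size at most $4S-3$. They conjectured that no other pair of sizes gives a larger lower bound. We disprove this conjecture and find the correct value. Over all pairs of sizes $S<L$ and all maximum bin sizes, the supremum of the optimal deterministic asymptotic competitive ratio is $(2\sqrt{6729}-155)/7=1.29442\ldots$. It is approached by $L=2S+1$ as $S$ grows. If $L\le 2S$, the ratio is at most 5/4 for every maximum bin size. If $L>2S$, $S\ge17$, and the maximum bin size is large enough, the ratio exceeds 5/4.

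*Keywords:* Online algorithms; variable-sized bin packing; Grid Scheduling.

## 1. Introduction

The Grid Scheduling problem [2] is a bin packing problem in which the items are known from the start and the bins are revealed one at a time. The items represent memory requirements of jobs, and the bins represent processors that become idle. An algorithm may not pass over a bin that can hold one of its remaining items, and it pays the full size of every bin it uses.

Boyar and Ellen [1] studied instances with $s$ items of size $S$, $\ell$ items of size $L=2S-1$, and maximum bin size $M=4S-3$. For $S\to\infty$, they determined the competitive ratio as a function of $\ell/s$. Its largest value is 5/4. They conjectured that their results persist for larger bins, and that other ratios of $L$ to $S$ do not improve the lower bound.

We determine how far the value 5/4 can be raised with two item sizes. Let $\mathrm{CR}(S,L,M)$ be the optimal deterministic competitive ratio for sizes $S<L$ and maximum bin size $M$, allowing an additive constant. Let $\rho^*$ be the positive root of
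$$7\rho^2+324\rho-96=0,$$
so that $0.29442<\rho^*<0.29443$. Our main result (Theorems 2 and 11) is
$$\sup_{S<L\le M}\mathrm{CR}(S,L,M)=\lim_{S\to\infty}\mathrm{CR}(S,2S+1,7S)=1+\rho^*=\frac{2\sqrt{6729}-155}{7}.$$
The supremum is unchanged if, as in [1], no bin can hold two large items.

The bound 5/4 stops being valid just beyond $L=2S$ (Theorems 3 and 8):
$$
\begin{array}{ll}
\mathrm{CR}(S,L,M)\le \frac54 & \text{if } L\le 2S,\\[1mm]
\mathrm{CR}(S,L,M)\ge 1+\frac4{15}\left(1-\frac1S\right) & \text{if } L>2S \text{ and } M\ge\max\{\operatorname{lcm}(S,L),\,2L-1\}.
\end{array}
$$
The second bound exceeds 5/4 when $S\ge17$.

In particular, larger bins do not raise the ratio above 5/4 when $L=2S-1$. They do change its dependence on $\ell/s$. The function found in [1] is exceeded when $M\ge 3L$, $\ell\ge 3s/2$, and $S\ge29$ (Theorem 4).

**Related Work.** Zhang [8] considered known items and online bins when every item fits in every bin. Boyar and Favrholdt [2] introduced Grid Scheduling, which drops this assumption. They proved an upper bound of 13/7 and a lower bound of 5/4. We know of no larger published lower bound, for any number of item sizes. A version with conflicts is studied in [4]. For classical online bin packing, Gutin, Jensen, and Yeo [6] showed that the worst pair of item sizes gives ratio 4/3; see also [5]. Our main result is the corresponding statement for Grid Scheduling.

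Several of our arguments build on [1, 2]. The adversary that gives identical bins and then chooses one of two continuations comes from those papers. The use of bins in which the optimal packing mixes the two sizes comes from [1]. So do the ideas of working in two phases and of examining what happens after one size runs out. The analysis in [1] relies on one large item always being exchanged for two small ones. In our setting the exchange rate varies from bin to bin, and we handle this by splitting each bin into independent two-way choices.

**Overview.** Section 2 contains the definitions, and Section 3 contains the lower bounds. Section 4 proves two structural facts about packings. Section 5 presents an algorithm that depends on a numerical rule. Sections 6 and 7 supply the rules for $L\le2S$ and $L>2S$. Section 8 lists open questions.

## 2. Preliminaries

Fix integers $1\le S<L\le M$. An instance consists of $s$ *small* items of size $S$, $\ell$ *large* items of size $L$, and a sequence of bins of integer sizes at most $M$. Bins smaller than $S$ play no role, so we assume there are none.

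A packing is *feasible* if no bin is overfilled and, after each bin has been packed, no unpacked item fits in its free space. Its *cost* is the total size of its nonempty bins. The sequence is assumed to be long enough that every feasible packing places all items. We write OPT for a feasible packing of minimum cost, and also for its cost.

An online algorithm $\mathbb A$ knows the items and $M$, and packs each bin feasibly before seeing the next. All algorithms here are deterministic. We say $\mathbb A$ is *$c$-competitive* if its cost, also denoted $\mathbb A$, is at most $c\cdot\mathrm{OPT}$ plus a constant independent of the instance. Then $\mathrm{CR}(S,L,M)$ is the infimum of the achievable values $c$. The notation $O(1)$ hides quantities bounded in terms of $M$ alone.

The *volume* of a set of items is its total size. Let
$$P=sS,\quad Q=\ell L,\quad V=P+Q,\qquad k=\left\lfloor\frac{L-1}{S}\right\rfloor,\quad \theta=\frac{kS}{L},\quad \eta=\max\left\{1,\frac{2S}{L}\right\},$$
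and write $x^+=\max\{x,0\}$.

A bin that is just too small for two large items holds one large item and $k$ small ones. For large $S$, the parameter $\theta$ is close to $1/2$ when $L=2S-1$, but close to $1$ when $L=2S+1$. This jump is the main reason that the second pair is harder.

## 3. Lower Bounds

**Lemma 1.** *Let $L\ge2S$. Let $i,j$ be positive integers with $t=jL/(iS)\in[2/3,1]$. Suppose that $a/i+b/j\le1$ whenever $a$ small and $b$ large items fit together in a bin of size $iS$. If $M\ge\max\{iS,2L-1\}$, then, for every $y\in(0,1)$,*
$$\mathrm{CR}(S,L,M)\ge1+\min\left\{\frac{(1-y)(2-t-1/S)}{1+t+y/\theta},\ \frac{yt(2-1/L)}{2+y/\theta}\right\}.$$

**Proof.** By continuity, we may assume that $y$ is rational. Choose an arbitrarily large $n$ for which $m=yin/k$ is an integer, and let $s=in$ and $\ell=jn+m$. Then $jnL=tP$ and $mL=yP/\theta$.

The adversary starts with $n$ bins of size $iS$. The algorithm uses all of them, at cost $P$. Suppose it puts $(1-x)jn$ large items in them, where $0\le x\le1$. By the hypothesis, it packs at most $xs$ small items there.

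**Case I:** $x\le y$. The sequence continues with $s$ bins of size $2S-1$ and then $\ell$ bins of size $L$.

An offline packing fills the first $n$ bins with all the small items. It skips the bins of size $2S-1<L$ and fills the bins of size $L$. Its cost is $V=P(1+t+y/\theta)$. The algorithm pays at least
$$P+(1-x)s(2S-1)+\big(\ell-(1-x)jn\big)L\ \ge\ V+(1-y)(2-t-1/S)P.$$

**Case II:** $x>y$. The sequence continues with $(1-y)s=s-km$ bins of size $S$, then $m$ bins of size $L+kS$, and then bins of size $2L-1$.

An offline packing puts $j$ large items in each of the first $n$ bins. By the hypothesis, nothing else fits beside them. It then fills the bins of sizes $S$ and $L+kS$ exactly. Its cost is $P(2+y/\theta)$.

The algorithm uses at least $(1-x)s$ bins of size $S$. It has $m+xjn$ large items left, and no later bin holds two of them. So it uses all bins of size $L+kS$ and at least $xjn$ bins of size $2L-1$. Since $t(2-1/L)\ge1$, it pays at least
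$$P(2+y/\theta)-(x-y)P+xt(2-1/L)P\ \ge\ P(2+y/\theta)+yt(2-1/L)P.$$

Letting $n\to\infty$ eliminates the additive constant. ∎

The first bins used in [1] suit both item sizes almost equally well, so $t$ is close to 1. When $\theta$ is close to 1, the adversary does better if the large items waste some space.

**Theorem 2.** *As $S\to\infty$, both $\mathrm{CR}(S,2S+1,7S)$ and $\mathrm{CR}(S,6S+1,12S+1)$ are at least $1+\rho^*-o(1)$.*

**Proof.** For $L=2S+1$ and $S\ge3$, take $(i,j)=(7,3)$. The maximal pairs $(a,b)$ that fit in a bin of size $7S$ are $(7,0)$, $(4,1)$, $(2,2)$, and $(0,3)$. For $L=6S+1$, take $(i,j)=(7,1)$. The maximal pairs are then $(7,0)$ and $(0,1)$.

In both cases Lemma 1 applies, with $t\to6/7$ and $\theta\to1$. Its two fractions tend to
$$\frac{8(1-y)}{13+7y}\qquad\text{and}\qquad\frac{12y}{14+7y}.$$
Take $y=14\rho^*/(12-7\rho^*)$. The second fraction equals $\rho^*$, and the first equals $(96-168\rho^*)/(156+7\rho^*)=\rho^*$. ∎

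In the second family $M=2L-1$, so no bin holds two large items.

**Theorem 3.** *If $L\ge2S$ and $M\ge\max\{\operatorname{lcm}(S,L),2L-1\}$, then*
$$\mathrm{CR}(S,L,M)\ge1+\left(1-\frac1S\right)\frac{2\theta}{6\theta+1}.$$
*If $L>2S$, this is at least $1+\frac4{15}(1-1/S)$.*

**Proof.** Apply Lemma 1 with $iS=jL=\operatorname{lcm}(S,L)$ and $y=1/3$. If $L>2S$, then $k\ge2$, so $\theta\ge k/(k+1)\ge2/3$. ∎

Theorem 3 also corrects a remark in the conclusion of [1], according to which the ratio is 1 when $S$ divides $L$. In that case $\theta=1-S/L$, and the ratio exceeds 1 whenever $S\ge2$ and $M\ge2L-1$.

We now return to $L=2S-1$. For $M=4S-3$ and $r=\ell/s>5/6$, the tight bound of [1] is
$$1+\frac{2}{3+6r}=1+\frac{14}{21+42r}.$$
With larger bins, the adversary can offer two exchange rates in succession, as in one-way trading [3].

**Theorem 4.** *Let $L=2S-1$, $S\ge3$, and $M\ge3L$, and let $r\ge3/2$ be rational. On instances with $\ell=rs$, no algorithm has competitive ratio below*
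$$1+\left(1-\frac1S\right)\frac{14}{21+40r}.$$
*For $S\ge29$, this exceeds $1+2/(3+6r)$.*

**Proof.** Suppose an algorithm is $(1+(1-1/S)\rho)$-competitive on these instances, where $\rho\ge0$. Let $s$ be a large multiple of 10 for which $rs$ is an integer.

The first batch consists of $s/5$ bins of size $3L$. The maximal pairs of small and large item counts for such a bin are $(5,0)$, $(3,1)$, $(1,2)$, and $(0,3)$. If the algorithm packs $3s/5-\delta_1$ large items in this batch, it therefore packs at most $5\delta_1/3$ small ones.

The second batch consists of $s/2$ bins of size $2S$. Suppose the algorithm, when given this batch, packs $s/2-\delta_2$ large items in it. It then packs at most $2\delta_2$ small ones there. Let $\delta=\delta_1+\delta_2$, and consider three sequences.

1. *The first batch, followed by bins of size $L$.* Packing all small items in the batch gives total cost at most $(6s/5+2\ell)S$. The algorithm needs one bin per remaining item, so it pays at least $(2s/5-2\delta_1/3)L$ more than this packing.

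2. *Both batches, followed by bins of size $L$.* Filling the first batch with large items and the second with small items gives total cost at most $(s+2\ell)S$. The algorithm pays at least $(s/2-2\delta_1/3-\delta_2)L$ more.

3. *Both batches, then $3s/5$ bins of size $S$, $2s/5$ of size $L+S$, $\ell-3s/2$ of size $L$, and finally bins of size $2L-1$.* A packing that uses large items in both batches avoids the final bins. It costs $sS+\ell L+s/2\le(s+2\ell)S$. The algorithm needs at least $\delta$ final bins and skips at most $(2\delta-2s/5)^+$ bins of size $S$. So it pays at least $\min\{\delta,s/5\}(2L-1)$ more.

We have $L\ge2S(1-1/S)$ and $2L-1\ge4S(1-1/S)$. Hence, up to additive constants,
$$\tfrac45s-\tfrac43\delta_1\le\rho\left(\tfrac65s+2\ell\right),\qquad s-\tfrac43\delta_1-2\delta_2\le\rho(s+2\ell),\qquad 4\min\{\delta,s/5\}\le\rho(s+2\ell).$$
If $\delta\le s/5$, adding these with weights $\frac12,1,\frac12$ gives $\frac75s\le\rho(\frac{21}{10}s+4\ell)$. If $\delta>s/5$, the third inequality alone is stronger than this. Letting $s\to\infty$ yields $\rho\ge14/(21+40r)$.

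The final claim is equivalent to $S>21+21/(2r)$, which holds for $S\ge29$. ∎

## 4. Properties of Packings with Two Item Sizes

The *load* of a bin is the pair consisting of the volume of its small items and the volume of its large items. One pair *dominates* another if it is at least as large in both coordinates.

Consider any feasible packing $\mathbb A$. For a given bin, let $(a,b)$ be its load in $\mathbb A$ and $(a',b')$ its load in OPT. The *head* of the sequence consists of the bins that arrive while $\mathbb A$ has unpacked volume at least $M$ of each size. The other bins form the *tail*. Note that $\mathbb A$ uses every head bin. Let $H$ be the set of head bins used by OPT, and let
$$\sigma=\sum_H(a'-a),\qquad\tau=\sum_H(b'-b),\qquad R=Q-\sum_Hb'\ \ge 0 .$$
The next lemma takes the place of the four lemmas in [1] about running out of one size. It holds for all item and bin sizes.

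**Lemma 5.** *For every $\kappa\in[0,1]$,*
$$\mathbb A-\mathrm{OPT}\le\max\{0,\ \ 2\sigma+\eta\tau,\ \ \kappa\sigma+2\tau+\kappa\theta R,\ \ 2\sigma+2\tau\}+O(1).$$

**Proof.** Let $X$, $Y$, and $Z$ be the sets of bins used only by $\mathbb A$, only by OPT, and by both, respectively. Let $(a_X,b_X)$ be the total load of $X$ in $\mathbb A$, and $(a_Y,b_Y)$ that of $Y$ in OPT. Define $\sigma^*,\tau^*$ like $\sigma,\tau$, but summing over $Z$. Both packings place all items, so
$$\sigma^*=a_X-a_Y,\qquad\tau^*=b_X-b_Y.$$
If $a_X>0$, then OPT runs out of small items strictly before $\mathbb A$. If $a_Y>0$, the reverse holds. Thus one of $a_X,a_Y$ is zero. Likewise, one of $b_X,b_Y$ is zero.

By feasibility, a used bin is more than half full unless it contains the last item of some size. Hence
$$\mathbb A-\mathrm{OPT}\le2a_X+2b_X-a_Y-b_Y+O(1).\tag{1}$$

The set $Z$ consists of $H$ and some tail bins. Fix a size of which $\mathbb A$ has volume less than $M$ left after the head, and call it *scarce*. In all but $O(1)$ tail bins of $Z$, the packing $\mathbb A$ places no scarce item and as many items of the other size as fit. Call these bins *regular*. The other tail bins contribute $O(1)$ to $\sigma^*$ and $\tau^*$.

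Suppose $L$ is scarce. If OPT puts $j$ large items in a regular bin, then $a-a'\ge jS\lfloor L/S\rfloor\ge\eta b'/2$. So regular bins satisfy
$$2(a'-a)+\eta(b'-b)\le0.\tag{2}$$

Suppose $S$ is scarce. A regular bin has $a=0$, $b\ge\max\{b',L\}$, and $a'<b-b'+L$. If $b=b'$, then $a'\le kS\le\theta b'$. Otherwise $a'\le2(b-b')$. So regular bins satisfy
$$\kappa(a'-a)+2(b'-b)\le\kappa\theta b'.\tag{3}$$

We need two further observations.

- **(A)** If $L$ is scarce and $b_X\ge M$, then some head bin in $X$ contains a large item. So OPT finishes within the head, and $Z=H$.
- **(B)** If $S$ is scarce and $a_X\ge M$, then some head bin in $X$ contains a small item. So $a'=0$ throughout the tail, which gives $\sigma^*\le\sigma$ and $\tau^*\le\tau+O(1)$.

If $a_X,b_X<M$, the lemma follows from (1). Three cases remain.

**Case 1:** $a_X,b_X\ge M$. The right side of (1) is $2\sigma^*+2\tau^*+O(1)$. By (A) or (B), this is at most $2\sigma+2\tau+O(1)$.

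**Case 2:** $a_X<M\le b_X$. Since $-a_Y\le\kappa\sigma^*$, the right side of (1) is at most $\kappa\sigma^*+2\tau^*+O(1)$. The values $b'$ sum to $R$ over the tail. By (A) or (3), we obtain the bound $\kappa\sigma+2\tau+\kappa\theta R+O(1)$.

**Case 3:** $b_X<M\le a_X$. If $\eta=1$ or $b_Y=0$, the right side of (1) is at most $2\sigma^*+\eta\tau^*+O(1)$.

Otherwise $L<2S$, and OPT packs a large item after $\mathbb A$ has finished. Every bin in $X$ is then smaller than $L$ and holds one small item. Therefore
$$\mathbb A-\mathrm{OPT}\le(L/S)a_X-b_Y=(2\sigma^*+\eta\tau^*)/\eta.$$
In either situation, $\mathbb A-\mathrm{OPT}\le(2\sigma^*+\eta\tau^*)^++O(1)$. By (2) or (B), $2\sigma^*+\eta\tau^*\le2\sigma+\eta\tau+O(1)$. ∎

Next we describe the choices offered by a bin of size $B$. Its *maximal loads* are
$$\big(S\lfloor(B-jL)/S\rfloor,\ jL\big),\qquad 0\le j\le\lfloor B/L\rfloor.$$
Each leaves free space less than $S$. View the first coordinate as a function of the second, and take its least concave majorant. The graph is a polygonal path whose vertices $w_0,\dots,w_N$, in order of increasing second coordinate, are maximal loads.

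Write $w_n-w_{n-1}=(-p_n,q_n)$, and call the pairs $(p_n,q_n)$ the *pieces* of the bin. A piece represents a choice between small volume $p_n$ and large volume $q_n$. A bin smaller than $L$ has no pieces. From the formula for the maximal loads, every piece has the form
$$(p,q)=(iS,jL),\quad j\ge1,\quad i\in\{\lfloor jL/S\rfloor,\lceil jL/S\rceil\};\qquad\text{in particular, } |p-q|<S.\tag{4}$$
Let $a_0$ be the first coordinate of $w_N$. For $\mathbf y\in[0,1]^N$, define
$$\Lambda(\mathbf y)=\Big(a_0+\sum_n y_np_n,\ \sum_n(1-y_n)q_n\Big).$$

**Lemma 6.** *For a bin of size $B$:*

1. *every load that fits is dominated by some $\Lambda(\mathbf y)$;*
2. *every $\Lambda(\mathbf y)$ is dominated by a convex combination of maximal loads;*
3. $B\ge a_0+\sum_n\max\{p_n,q_n\}$.

**Proof.** We have $\Lambda(\mathbf y)=w_0+\sum_n(1-y_n)(w_n-w_{n-1})$. So every point of the path has the form $\Lambda(\mathbf y)$, which proves part 1.

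By concavity, $p_n/q_n$ is nondecreasing in $n$. For a fixed second coordinate, the first coordinate of $\Lambda(\mathbf y)$ is therefore largest when the values $1-y_n$ are raised to 1 in order of $n$. This gives a point of the path, proving part 2.

For part 3, apply part 2 with $y_n=1$ if $p_n>q_n$ and $y_n=0$ otherwise. ∎

## 5. Piece-Packer

The pieces of the arriving bins form a sequence. A *rule* assigns a number $y\in[0,1]$ to each piece, using only the items, that piece, and the earlier pieces. Given a rule, the algorithm *Piece-Packer* keeps a counter, initially 0, for each bin size and each maximal load of that size. It handles a head bin as follows.

1. Apply the rule to the pieces of the bin, obtaining $\mathbf y$.
2. Find a convex combination of maximal loads that dominates $\Lambda(\mathbf y)$, and add its coefficients to their counters.
3. Pack the maximal load with the largest counter, and subtract 1 from that counter.

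Step 3 is possible and feasible because volume at least $M$ of each size remains. Tail bins are packed in any feasible way.

The counters are a standard rounding device; compare [7]. After each bin, the counters for one bin size sum to 0. Each exceeds $-1$, since only a positive counter is ever decreased. So all counters are $O(1)$. Consequently, over any initial segment of the head bins of one size, the total load dominates $\sum\Lambda(\mathbf y)$ up to $O(1)$.

Fix a target ratio $1+\rho$ with $\rho\ge0$. For $0\le\alpha\le f\le2$ and $0\le\beta\le g\le2$, define
$$\Psi(f,g;\alpha,\beta)=\alpha P+\beta Q+\sum\max\Big\{(1-y)(fp-gq)-\alpha p,\ \ y(gq-fp)-\beta q-\rho(p-q)^+\Big\},$$
where the sum is over the pieces so far. The *first entry* of the maximum corresponds to OPT choosing small items, and the *second entry* to OPT choosing large items. The parameters $\alpha$ and $\beta$ are Lagrange multipliers for its supply of items.

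There is one family of potentials for each nonzero expression in Lemma 5:
$$U(\alpha)=\Psi(2,\eta;\alpha,0),\qquad W(\kappa,\beta)=\Psi(\kappa,2;0,\beta),\qquad D(\alpha,\beta)=\Psi(2,2;\alpha,\beta).$$
In $W$ we require $\kappa\le1$ and $\beta\ge\kappa\theta$. A rule is *$\rho$-safe* if, after every finite sequence of pieces, each of the three families has a member that is at most $\rho V+O(1)$. The choice of member may depend on the sequence.

**Lemma 7.** *With a $\rho$-safe rule, Piece-Packer is $(1+\rho)$-competitive.*

**Proof.** Once OPT skips a bin, it skips all later bins of that size. Once it skips a bin of size at least $L$, it has finished. So $H$ consists of an initial segment of the head bins of each size, and the pieces of $H$ form a prefix of the sequence of pieces. We claim that, for this prefix,
$$f\sigma+g\tau+\beta R-\rho(\mathrm{OPT}-V)\le\Psi(f,g;\alpha,\beta)+O(1).\tag{5}$$

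We have $\mathrm{OPT}-V\ge\sum_H(B-a'-b')$ and $P\ge\sum_Ha'$. So the left side of (5) is at most
$$\alpha P+\beta Q+\sum_H\big[(f-\alpha)a'+(g-\beta)b'-\rho(B-a'-b')-fa-gb\big].$$
At a total cost of $O(1)$, we may replace each $(a,b)$ by $\Lambda(\mathbf y)$. The summand is nondecreasing in $a'$ and $b'$, so by Lemma 6(1) we may replace $(a',b')$ by some $\Lambda(\mathbf y')$. Lemma 6(3) then gives $B-a'-b'\ge\sum_n(1-y_n')(p_n-q_n)^+$.

After dropping the term $-\alpha a_0$, each piece contributes at most $y'$ times its first entry plus $1-y'$ times its second entry. This proves (5).

By (5) and safety, every expression in the maximum of Lemma 5 is at most $\rho V+\rho(\mathrm{OPT}-V)+O(1)=\rho\,\mathrm{OPT}+O(1)$. ∎

From now on assume $P,Q>0$, since otherwise all feasible packings have the same cost. Both entries are homogeneous in $(p,q)$, so we may rescale a piece when checking an inequality about it.

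## 6. A Rule for $L\le2S$

**Theorem 8.** *If $L\le2S$, then $\mathrm{CR}(S,L,M)\le5/4$ for every $M$.*

**Proof.** We give a $\frac14$-safe rule. Let $\lambda=L/S\in(1,2]$, so $\eta=2/\lambda$ and $\theta=1/\lambda$. Rescale a piece $(iS,jL)$ to $(z,\lambda)$, where $z=i/j\in[1,2]$.

If $z=1$, the rule sets $y=0$. Such a piece increases no potential, so assume $z>1$. By (4), $\lambda-z<1/j\le z-1$, and hence $2(\lambda-z)\le\lambda-1$. Also $z-\lambda\le(2-\lambda)(z-1)$, since the difference is $(2-z)(\lambda-1)$. With $u=2(1-y)(z-1)$, the entries are at most the following.

| Potential | First entry | Second entry |
|---|---|---|
| $U(\alpha)$ | $u-\alpha z$ | $0$ |
| $W(\kappa,\beta)$ | $-(1-y)(2\lambda-\kappa z)\le0$ | $y(2\lambda-\kappa z)-\beta\lambda-\frac14(z-\lambda)^+$ |
| $D(\alpha,\beta)$ | $(2-\lambda)u-\alpha z$ | $(\lambda-1)y-\beta\lambda$ if $z<\lambda$, and $0$ otherwise |

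**Case 1:** $Q\ge3P$. The rule sets $y=0$. Then $u\le z$, so $U(1)$, $W(0,0)$, and $D(1,0)$ are all at most $P\le V/4$.

**Case 2:** $Q\le P$. Let $\alpha=V/(4P)$ and $\beta=\min\{V/(4Q),3/2\}\ge1/2$. The rule sets
$$y=\min\{1,\ 2\beta/(4-z)\}.$$
No piece increases $W(\lambda/2,\beta)$, so it stays at most $\beta Q\le V/4$.

We claim that $u\le\alpha z$. This is clear if $y=1$. Otherwise $\beta=V/(4Q)$. Put $A=2(z-1)/z$ and $A'=(4-z)/2$. Since $A\le1$, $A+A'\le2$, and $Q\le P$, we have $PA+QA'\le V$. Therefore
$$\frac{\alpha}{A}+y=\frac V{4PA}+\frac V{4QA'}\ge\frac V{PA+QA'}\ge1,$$
which is the claim.

It follows that $U(\alpha)\le V/4$. Since $y\le\beta$, we also have
$$D\big((2-\lambda)\alpha,(\lambda-1)\beta\big)\le(2-\lambda)\alpha P+(\lambda-1)\beta Q\le V/4.$$

**Case 3:** $P<Q<3P$. In Phase 1, the rule sets $y=1/(6-z)$. Let $F$ be the sum of $yp$ over the pieces of Phase 1 so far, in the original scale. Phase 1 ends as soon as $F\ge(Q-P)/4$. In Phase 2, the rule sets $y=1/(4-z)$.

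In Phase 1, no piece increases $W(\lambda/3,1/3)$, so it is at most $Q/3\le V/4$. Moreover,
$$yz-(u-z/2)=\frac{(10-3z)(2-z)}{2(6-z)}\ge0.$$
The first entry of $W(\lambda/2,1/2)$ is at most $-3/4$, and the second equals $-y\lambda-\frac14(z-\lambda)^+$. Since $y\le1/4$, both are at most $-yz$. So when Phase 1 ends,
$$W(\lambda/2,1/2)\le Q/2-F\le V/4.$$

In Phase 2, the value of $y$ is that of Case 2 with $\alpha=\beta=1/2$. Hence $u\le z/2$, and $W(\lambda/2,1/2)$ does not increase.

Thus, at all times, $U(1/2)\le P/2+F\le V/4+O(1)$. Finally, if $z<\lambda$, then $y\le1/(4-\lambda)\le\lambda/3$ in both phases. Therefore
$$D\left(\frac{2-\lambda}2,\frac{\lambda-1}3\right)\le(2-\lambda)\left(\frac P2+F\right)+(\lambda-1)\frac Q3\le\frac V4+O(1).$$

In each case the rule is $\frac14$-safe, and Lemma 7 applies. ∎

## 7. A Rule for $L>2S$

In this section $L>2S$, so $\eta=1$, and we take $\rho=\rho^*$. We will use the inequality
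$$2\rho(2-\rho)>1.\tag{6}$$
By (4), every piece has $p,q\ge2S$, and so $t=q/p\in(2/3,3/2)$. Let $h=\min\{1/\theta,36/35\}\ge1$. For a piece with value $y$, define
$$d=2p-q,\qquad e=\min\{p,d\},\qquad c=q+hyp,\qquad u=(1-y)d,\qquad v=2yq-\rho(p-q)^+.$$
Let $E$, $C$, and $T$ be the sums of $e$, $c$, and $p$ over the pieces so far. Since $d>p/2$,
$$U(\alpha)=\sum u+\alpha(P-T)\quad\text{for }0\le\alpha\le\tfrac12,\qquad U(1)=\sum u+P-E.$$

For $0\le\beta\le0.7$, abbreviate $W(h\beta,\beta)$ to $W(\beta)$. These parameters are allowed, since $h\beta\le0.72$ and $h\theta\le1$. The second entry exceeds the first by
$$(2-\beta)q-h\beta p-\rho(p-q)^+\ \ge\ \left(1.3\cdot\tfrac23-0.72-0.1\right)p>0.$$
Hence
$$W(\beta)=\sum v+\beta(Q-C).$$

The rule has two phases. It first keeps $\sum u$ and $\sum v$ below $\rho(E+C)$. When $E$ reaches $P$ or $C$ reaches $Q$, it switches to potentials with positive multipliers.

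**Phase 1** lasts while $E<P$ and $C<Q$, tested before each piece. The rule sets
$$y=\frac{2\rho}{2t-h\rho}\quad\text{if }t\le1,\qquad\qquad y=\frac d{3q}\quad\text{if }t>1.$$

**Phase 2** covers all later pieces. The rule sets $y=1-\min\{1,\gamma p/d\}$, where $\gamma$ is chosen as follows.

- If Phase 1 ended with $E\ge P$, then $\gamma=1$.
- Otherwise, $\gamma=\rho$ for pieces that arrive while $T<P$, and $\gamma=1/2$ for all later pieces.

**Lemma 9.** *Every piece in Phase 1 satisfies $0\le y\le1$ and*
$$\max\{u,v\}\le\rho(e+c),\qquad e\le c,\qquad 2(1-y)(p-q)\le\rho p,\qquad 2y(q-p)\le q/12.$$

**Proof.** **Case 1:** $t\le1$. Rescale so that $p=e=1$. Here $1/3<y<1$, so $c\ge t+y>e$. The last inequality is trivial. The third follows from $1-y\le(2t-3\rho)/(2t-\rho)$ and (6), because
$$\rho(2t-\rho)-2(1-t)(2t-3\rho)=(2t-1-\rho)^2+2\rho(2-\rho)-1.$$

The choice of $y$ gives $v=\rho(1+c)$. For $u$, expanding gives
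$$(2t-h\rho)\big(\rho(1+c)-u\big)=G(t)+(h-1)\rho\big(2+\rho-(1+\rho)t\big)\ \ge\ G(t)+(h-1)\rho,$$
where
$$G(t)=2(1+\rho)t^2-(4+\rho+\rho^2)t+6\rho+\rho^2.$$
The function $G$ is convex, and
$$49\,G(6/7)=7\rho^2+324\rho-96=0,\qquad G'(6/7)>0,$$
$$36\,G(5/6)=6\rho^2+236\rho-70>0,\qquad -0.07<G'(5/6)<0.$$
So $G(t)\ge0$ outside the interval $(5/6,6/7)$, and $G(t)\ge-0.07(t-5/6)$ inside it.

Inside this interval we use the integrality of the original piece $(iS,jL)$. By (4), $iS/7<iS-jL<S$, so $i\le6$. Since $jkS<jL<iS$, we have $jk\le i-1\le5i/6$. Thus $\theta=jk/(it)\le5/(6t)$. As $6t/5<36/35$, it follows that $h\ge6t/5$. Then $(h-1)\rho\ge1.2\rho(t-5/6)$, which exceeds $0.07(t-5/6)$. Hence $u\le\rho(1+c)$ here as well.

**Case 2:** $t>1$. Rescale so that $q=1$. Then $0<y<1/3$, $p=(1+3y)/2$, and $e=d=3y<c$. The third inequality is trivial, and $2y(q-p)=y(1-3y)\le1/12$.

Also $v=2y\le3y(1-y)=u$ and $e+c\ge(1+3y)(2+y)/2$. So it suffices that
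$$(6+3\rho)y^2-(6-7\rho)y+2\rho\ge0.$$
This holds because the discriminant, $36-132\rho+25\rho^2$, is negative. ∎

**Lemma 10.** *Every piece in Phase 2 satisfies the following.*

| $\gamma$ | $u$ | $v$ | $2(1-y)(p-q)$ | $2y(q-p)$ |
|---|---|---|---|---|
| $1$ | $=e$ | $\le\rho c$ | $\le p/2$ | $\le0$ |
| $\rho$ | $=\rho p$ | $\le0.7c+\rho p$ | $\le\rho p$ | $\le\rho q$ |
| $1/2$ | $=p/2$ | $\le0.7c$ | $\le\rho p$ | $\le\rho q$ |

**Proof.** Rescale so that $p=1$. Then $d=2-t\in(1/2,4/3)$, and the values of $u$ follow from the rule. If $t<1$, then
$$2(1-y)(1-t)=2\gamma(1-t)/(2-t)\le\gamma/2.$$
This proves the bounds on $2(1-y)(p-q)$.

Let $\gamma=1$. If $t\ge1$, then $y=0$ and the remaining claims are trivial. If $t<1$, then $y=(1-t)/(2-t)$ and
$$(2-t)(\rho c-v)\ge2t^2-2(1+\rho)t+3\rho>0,$$
since $(1+\rho)^2<6\rho$.

Now let $\gamma\in\{\rho,1/2\}$, so that $y=1-\gamma/d$. By the inequality of arithmetic and geometric means,
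$$v-0.7c\le y(2t-0.7)-0.7t=1.9+2\gamma-1.3d-\frac{3.3\gamma}d\le1.9+2\gamma-2\sqrt{4.29\gamma}.$$
The right side is negative for $\gamma=1/2$ and less than $0.25<\rho$ for $\gamma=\rho$. Finally, if $t>1$, then $y\le1-\rho/d$ and (6) give
$$2y(t-1)-\rho t\le2-(2-\rho)d-\frac{2\rho}d\le2-2\sqrt{2\rho(2-\rho)}<0.\qquad∎$$

**Theorem 11.** *For all $S<L\le M$, we have $\mathrm{CR}(S,L,M)\le1+\rho^*$.*

**Proof.** By Theorem 8 and Lemma 7, it suffices to show that the rule above is $\rho$-safe when $L>2S$.

Throughout Phase 1, including its end, $E\le P+O(1)$ and $C\le Q+O(1)$. By Lemma 9, both $U(0)$ and $W(0)$ are at most $\rho(E+C)\le\rho V+O(1)$, and $D(\rho,\rho)\le\rho V$.

Let $E_1,C_1,T_1$ be the values at the end of Phase 1, and consider any later time. We apply Lemma 9 to the pieces of Phase 1 and Lemma 10 to the others.

**Case 1:** $E_1\ge P$. Then
$$U(1)\le\rho(E_1+C_1)+P-E_1\le\rho V+O(1),\qquad W(\rho)\le\rho Q+\rho E_1\le\rho V+O(1).$$
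Moreover, $P\le E_1\le C_1\le Q+O(1)$ and $7/24<\rho$. So
$$D\left(\tfrac12,\tfrac1{12}\right)\le\tfrac12P+\tfrac1{12}Q=\tfrac7{24}V+\tfrac5{24}(P-Q)\le\rho V+O(1).$$

**Case 2:** $E_1<P$ and $C_1\ge Q$. No piece increases $D(\rho,\rho)$, so it is at most $\rho V$.

Let $T'$ be the sum of $p$ over the pieces so far with $\gamma=\rho$. Either $T'=0$ or $T_1+T'\le P+O(1)$. Since $E_1\le T_1$, both possibilities give $E_1+T'\le P+O(1)$. Hence
$$W(0.7)\le\rho(E_1+C_1)+0.7(Q-C_1)+\rho T'\le\rho V+O(1).$$

Until the first piece with $\gamma=1/2$ arrives,
$$U(\rho)\le\rho(E_1+C_1)+\rho(P-T_1)\le\rho(P+C_1)\le\rho V+O(1).$$
When that piece arrives, $T\ge P$, so $U(1/2)\le U(\rho)$. From then on, $U(1/2)$ does not change.

Thus each family always has a member that is at most $\rho V+O(1)$. ∎

## 8. Conclusions and Open Problems

Theorems 2 and 11 show that two item sizes force a deterministic competitive ratio arbitrarily close to $1+\rho^*$, and never more. Any larger lower bound for Grid Scheduling therefore needs at least three item sizes, however large the bins are.

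We have determined the worst case over all pairs, but not $\mathrm{CR}(S,L,M)$ for each individual pair. Even for $L=2S-1$, the exact dependence on $\ell/s$ remains open when large bins are allowed. By Theorem 4, it differs from the function in [1].

The adversary of Lemma 1 chooses its continuation after seeing the algorithm's packing. It would be interesting to know whether a randomized algorithm can achieve 5/4 for every pair of sizes against an oblivious adversary.

Finally, the decomposition into pieces uses the fact that loads lie in a plane. An exact result for three item sizes appears to need a different description of the choices within a bin.
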